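\documentclass[onecolumn,journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zq}{\mathbb{Z}/q\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bta}{\bm{\tau}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
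\newcommand{\bc}{\mathbf{c}}
\newcommand{\bM}{\mathbf{M}}
\DeclareMathOperator{\coeff}{coeff}

\begin{document}

\title{A Short Derivation of the Lee Weight Spectrum of Regular Ring-Linear LDPC Code Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bariffi, Bartz, Liva and Rosenthal computed the average Lee weight spectrum of regular low-density parity-check (LDPC) code ensembles over integer residue rings with random unit labels, and bounded its growth rate by means of Hayman's formula. We give a short, self-contained proof of this result, with two normalizing factors corrected. The exact spectrum follows from one counting argument. For the asymptotics, a pigeonhole argument replaces both the theorem on coefficients of large powers and the exchange of limit and supremum. The proof also gives more. For a fixed modulus and fixed node degrees, every average Lee type or Lee weight enumerator is either zero or within a polynomial factor of its exponential estimate, uniformly in the type and the weight. Hence the corrected upper bounds on the growth rates are equalities along the block lengths at which the enumerators do not vanish.
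\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{odes} in the Lee metric go back to Lee \cite{Lee} and Ulrich \cite{Ulrich}, and are now also studied for code-based cryptography. Their natural alphabet is the ring $\Zq$. Sridhara and Fuja \cite{SF} considered low-density parity-check (LDPC) codes \cite{Gallager} over this ring, with units as the nonzero parity-check coefficients. Bariffi, Bartz, Liva and Rosenthal \cite{BBLR} analyzed regular ensembles of such codes over Lee channels.

The central result of \cite{BBLR}, which feeds its union bound for these ensembles, is the average Lee weight spectrum together with its growth rate \cite[Theorems IV.4 and IV.9, Corollary IV.14]{BBLR}. The derivation there finds the law of the Lee type on the edges of the graph, counts valid check node assignments for each edge type, and estimates these counts by a multivariate form of Hayman's formula \cite{Hayman}. It then invokes uniform convergence to exchange a limit with a supremum. The outcome is an upper bound on the growth rate.

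Spectra of nonbinary ensembles have a longer history. Bennatan and Burshtein \cite{BB} treated codes modulo $q$ and over finite fields. The closest earlier work is that of Como and Fagnani \cite{CF}, who obtained type spectra of labelled ensembles over abelian groups. The orbit count in Section~\ref{sec:exact} is in substance theirs, and we claim no priority for it or for the exponent of a fixed type. The standard way to show that such an exponent is attained is to quote the theorem of Burshtein and Miller \cite{BM} on coefficients of large powers of a polynomial; see, e.g., \cite[Remark 3.7]{Yang}. That limit formula concerns a fixed rational type, whereas a Lee weight enumerator is a sum over a growing set of types. Vontobel \cite{Vontobel} and Mori \cite{Mori} instead classify the assignments by the local words seen at the check nodes, which leads to an entropy maximization. We use this classification too. It leaves one difficulty: the maximizer is a real vector, and an assignment needs integers that satisfy the constraints exactly.

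In this paper we observe that one application of the pigeonhole principle removes this difficulty, and that no theorem on coefficient asymptotics is then needed. The same step handles edge types, codeword types and Lee weights. It needs no saddle point, no aperiodicity condition, no separate treatment of types with small or vanishing entries, and no exchange of limits. The only facts we quote are the entropy bounds on multinomial coefficients and the nonnegativity of the Kullback--Leibler divergence. For fixed $q$ and fixed node degrees, we obtain the logarithm of every nonzero average enumerator up to a uniform error $O(\log n)$, where $n$ is the block length. Two factors counting signs are missing from the formulas printed in \cite{BBLR}. We prove the corrected formulas, and explain in Remark~\ref{rem:compare} why the printed upper bounds follow as well. The channel bounds and the density evolution analysis of \cite{BBLR} are separate results and are not treated here.

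Section~\ref{sec:prelim} fixes the notation and the ensemble. Section~\ref{sec:round} contains the pigeonhole argument. In Section~\ref{sec:spectrum} we derive the spectrum and its growth rate, and Section~\ref{sec:conc} concludes the paper.

\section{Preliminaries}\label{sec:prelim}

We fix integers $q\ge2$ and $d_v,d_c\ge1$. The block length $n\ge2$ is such that $d_c$ divides $N:=nd_v$, and we put $m:=N/d_c$. Logarithms are to base $2$, with $0\log0=0$ and $\log 0=\max\emptyset=-\infty$. We write $\|\cdot\|$ for the maximum norm. Unless stated otherwise, constants in $O(\cdot)$ depend only on $q$, $d_v$ and $d_c$.

\subsection{Lee Types and Orbit Types}

For $0\le j\le\lfloor q/2\rfloor$, the elements of the \emph{Lee class} $\{j,-j\}\subseteq\Zq$ have Lee weight $j$. The Lee weight of a vector is the sum of the weights of its entries. Let $\cL$ be the partition of $\Zq$ into Lee classes, and let $\cO$ be its partition into orbits under multiplication by units. Since $-1$ is a unit, every orbit is a union of Lee classes.

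\begin{definition}
Let $\cP\in\{\cL,\cO\}$. The \emph{type} $\bta_{\bx}$ of a vector $\bx$ is the distribution on $\cP$ that assigns to each cell the fraction of entries of $\bx$ lying in it. We call it the \emph{Lee type} if $\cP=\cL$ and the \emph{orbit type} if $\cP=\cO$. The set of vectors of length $L$ and type $\bta$ is denoted by $T^{(L)}_{\bta}$.
\end{definition}

A distribution $\bth$ on $\cL$ induces a distribution $\bth_\cO$ on $\cO$. We let $\cT_{\bth}$ be the set of all distributions $\bom$ on $\cL$ with $\bom_\cO=\bth_\cO$. We write $\theta(j)$ for the mass of $\{j,-j\}$, and $\widehat{\bth}$ for the total mass of the Lee classes with two elements.

\subsection{Information-Theoretic Estimates}

Let $H$ denote the entropy. If $P$ is a distribution on $p$ points and $LP$ is an integer vector, then \cite[Theorem 11.1.3]{CT}
\begin{equation}\label{eq:multi}
(L+1)^{-p}\,2^{LH(P)}\le\binom{L}{LP}\le2^{LH(P)}.
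\end{equation}
Put $h(\bta):=H(\bta)+\sum_{B\in\cP}\tau(B)\log|B|$, so that $h(\bth)=H(\bth)+\widehat{\bth}$ for a Lee type. Choosing first the cells and then the entries gives, for $L\in\{n,N\}$ and $L\bta$ integral,
\begin{equation}\label{eq:class}
\big|T^{(L)}_{\bta}\big|=\binom{L}{L\bta}\prod_{B\in\cP}|B|^{L\tau(B)}=2^{Lh(\bta)+O(\log n)}.
\end{equation}
The function $x\log x$ takes values in $[-1,0]$ on $[0,1]$, and its derivative lies in $[0,\log(\mathrm{e}L)]$ on $[1,L]$. Since $LH(P)=L\log L-\sum_i LP_i\log(LP_i)$, any two distributions $P,P'$ on $p$ points satisfy
\begin{equation}\label{eq:cont}
|LH(P)-LH(P')|\le p\,\big(1+\|LP-LP'\|\log(\mathrm{e}L)\big).
\end{equation}

\subsection{Regular LDPC Code Ensembles over $\Zq$}

We use the ensemble of \cite[Section IV]{BBLR}, in which parallel edges are allowed. Let
\[
\cS:=\{\by\in(\Zq)^{d_c}: y_1+\dots+y_{d_c}=0\}.
\]
Draw, independently and uniformly, a permutation $\Pi$ of $N$ positions and a vector $\bu$ of $N$ units. Given $\bc\in(\Zq)^n$, repeat each entry $d_v$ times to obtain $\bz'$, and form the \emph{edge word} $\bz:=\Pi(\bz'\odot\bu)$, where $\odot$ is the entrywise product. Then $\bc$ is a codeword if and only if $\bz\in\cS^m$.

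Let $\overline{A}^{(n)}_{\bth}$ and $\overline{W}^{(n)}_{\ell}$ be the expected numbers of codewords of Lee type $\bth$ and of Lee weight $\ell$, respectively. Following \cite{BBLR}, let $f^{(n)}(\bom\,|\,\bth)$ be the probability that $\bz$ has Lee type $\bom$ when $\bc$ has Lee type $\bth$. Let $a^{(n)}(\bom)$ be the probability that a uniformly drawn vector of $T^{(N)}_{\bom}$ lies in $\cS^m$.

With one variable $t_B$ for each cell and $\bt^{\bk}:=\prod_Bt_B^{k(B)}$, the type enumerator of a single check is
\begin{equation}\label{eq:g}
g_\cP(\bt):=\sum_{\by\in\cS}\bt^{d_c\bta_{\by}}
=\frac1q\sum_{s=0}^{q-1}\Big(\sum_{B\in\cP}t_B\sum_{b\in B}\mathrm{e}^{2\pi\mathrm{i}sb/q}\Big)^{d_c}.
\end{equation}
To see the second form, expand the power: averaging over $s$ removes exactly the words with nonzero sum. This form is convenient for computing, but our proofs do not use it.

\section{Bounds on Sums over Integer Points}\label{sec:round}

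The following lemma says that a real solution of a linear system can be rounded as soon as one integer solution exists. Proximity statements of this kind are classical in integer programming \cite{CGST,EW}. We only need a crude constant, for which Dirichlet's pigeonhole argument is enough. The idea that a Dirichlet approximation preserves small integer relations is familiar from Frank and Tardos \cite{FT}.

\begin{lemma}[Rounding]\label{lem:round}
Let $\bM$ be an integer matrix with $p$ columns, and let the integer $K\ge2$ bound the sum of absolute values in each of its rows. Let $\bx\in\R_{\ge0}^p$. If $\bM\bk=\bM\bx$ has a solution $\bk\in\Z_{\ge0}^p$, then it has one with $\|\bx-\bk\|\le K^p$.
\end{lemma}
\begin{proof}
Choose a solution $\bk$ that minimizes $D:=\|\bx-\bk\|$, and suppose that $D>K^p$. Put $\bv:=(\bx-\bk)/D$. Among the points $\mathbf{0},\bv,\dots,K^p\bv$, two have their fractional parts in the same one of the $K^p$ half-open cubes of side $1/K$ that tile $[0,1)^p$. Subtracting them yields $1\le j\le K^p$ and $\mathbf{w}\in\Z^p$ with $\|j\bv-\mathbf{w}\|<1/K$.

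The entries of $\bM\mathbf{w}=\bM(\mathbf{w}-j\bv)$ are integers of absolute value below $1$, so $\bM\mathbf{w}=\mathbf{0}$. The point $\bk+j\bv$ lies on the segment from $\bk$ to $\bx$ and is therefore nonnegative. Hence the integer vector $\bk+\mathbf{w}$ has all entries above $-1$, and is nonnegative too. It is thus a solution, and $\|\bx-\bk-\mathbf{w}\|<D-j+1/K<D$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:sum}
Suppose that $X=\{\bx\in\R_{\ge0}^p:\bM\bx=\mathbf{b}\}$ lies in $[0,Cn]^p$ and contains an integer point. Let $\Psi$ be continuous on $X$, with $|\Psi(\bx)-\Psi(\bx')|\le C(1+\|\bx-\bx'\|)\log n$. Then
\[
\log\sum_{\bk\in X\cap\Z^p}2^{\Psi(\bk)}=\max_X\Psi+O(\log n),
\]
where the implied constant depends only on $\bM$ and $C$.
\end{corollary}
\begin{proof}
The sum has at most $(Cn+1)^p$ terms, which gives the upper bound. For the lower bound, apply Lemma~\ref{lem:round} to a maximizer and keep the resulting term.
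\end{proof}

\section{Lee Weight Spectrum of the Ensemble}\label{sec:spectrum}

\subsection{Distribution of the Edge Word}\label{sec:exact}

All the exact formulas come from the fact that the edge word is uniformly distributed.

\begin{theorem}\label{thm:exact}
Let $\bth$ and $\bom$ be Lee types of vectors of lengths $n$ and $N$, respectively. Then $f^{(n)}(\bom\,|\,\bth)=0$ unless $\bom\in\cT_{\bth}$. Moreover,
\begin{equation}\label{eq:fa}
f^{(n)}(\bom\,|\,\bth)=\frac{|T^{(N)}_{\bom}|}{|T^{(N)}_{\bth_\cO}|}\quad(\bom\in\cT_{\bth}),
\qquad
a^{(n)}(\bom)=\frac{\coeff(g_\cL^m,\bt^{N\bom})}{|T^{(N)}_{\bom}|},
\end{equation}
and
\begin{equation}\label{eq:A}
\overline{A}^{(n)}_{\bth}
=|T^{(n)}_{\bth}|\sum_{\bom}f^{(n)}(\bom\,|\,\bth)\,a^{(n)}(\bom)
=|T^{(n)}_{\bth}|\,\frac{\coeff(g_\cO^m,\bt^{N\bth_\cO})}{|T^{(N)}_{\bth_\cO}|}.
\end{equation}
\end{theorem}
\begin{proof}
The maps $\bx\mapsto\Pi(\bx\odot\bu)$ form a group, and two vectors are equivalent under it exactly when they have the same orbit type. A uniform element of a finite group sends a given point to a uniform point of its equivalence class. Repetition preserves types, so for $\bc$ of Lee type $\bth$ the edge word is uniform on $T^{(N)}_{\bth_\cO}$.

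This set is the disjoint union of the sets $T^{(N)}_{\bom}$ with $\bom\in\cT_{\bth}$, which gives $f^{(n)}$. It also shows that, conditioned on its Lee type $\bom$, the edge word is valid with probability $a^{(n)}(\bom)$. For either partition, expanding the power shows that $\coeff(g_\cP^m,\bt^{N\bta})=|\cS^m\cap T^{(N)}_{\bta}|$. This gives $a^{(n)}$. Both expressions in \eqref{eq:A} are then $|T^{(n)}_{\bth}|$ times the probability that $\bz\in\cS^m$.
\end{proof}

\begin{example}\label{ex:five}
Let $q=5$, $n=2$, $d_v=1$ and $d_c=2$, and let $\bom$ be concentrated on Lee weight $1$. The class $T^{(2)}_{\bom}$ consists of the four vectors $(\pm1,\pm1)$, two of which have sum zero. Thus $a^{(2)}(\bom)=2/4$. The multinomial coefficient in \eqref{eq:class} is $1$ here, so dividing by it alone would give the value $2$.
\end{example}

\subsection{Counting Valid Assignments}

Fix $\cP\in\{\cL,\cO\}$. A distribution $Q$ on $\cS$ has the \emph{average type} $\bta_Q:=\sum_{\by}Q(\by)\bta_{\by}$. For a distribution $\bta$ on $\cP$ we define
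\[
\gamma(\bta):=\max\{H(Q):\bta_Q=\bta\}.
\]

\begin{lemma}\label{lem:coeff}
If $\coeff(g_\cP^m,\bt^{N\bta})$ is nonzero, then it equals $2^{m\gamma(\bta)+O(\log n)}$.
\end{lemma}
\begin{proof}
By the multinomial theorem,
\begin{equation}\label{eq:expand}
\coeff(g_\cP^m,\bt^{N\bta})=\sum_{Q:\ \bta_Q=\bta,\ mQ\text{ integral}}\binom{m}{mQ}.
\end{equation}
In terms of $\bx=mQ$, the constraints read $\sum_{\by}x_{\by}=m$ and $\sum_{\by}x_{\by}\,d_c\bta_{\by}=N\bta$. Their matrix is integral and does not depend on $n$ or $\bta$. By \eqref{eq:multi} each term is $2^{mH(Q)+O(\log n)}$, and by \eqref{eq:cont} Corollary~\ref{cor:sum} applies to $\Psi=mH(Q)$.
\end{proof}

The exponents in \cite{BBLR} are written as an infimum and through a saddle point. The translation is the classical duality for maximum entropy (cf.\ \cite[Chapter 12]{CT}). We include a proof that covers every $\bta$.

\begin{lemma}\label{lem:dual}
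For every distribution $\bta$ on $\cP$,
\[
\gamma(\bta)=\inf_{\bt}\ \log\frac{g_\cP(\bt)}{\bt^{d_c\bta}},
\]
where $\bt$ ranges over vectors with positive entries. Any such vector that solves $t_B\,\partial g_\cP/\partial t_B=d_c\tau(B)\,g_\cP$ for all $B$ attains the infimum.
\end{lemma}
\begin{proof}
Put $t_B=2^{x_B}$ and $\bv_{\by}:=d_c(\bta_{\by}-\bta)$. The function to be minimized is $F(\bx)=\log\sum_{\by}2^{\langle\bx,\bv_{\by}\rangle}$. Its gradient is the mean $\mathbb{E}_{Q_{\bx}}\bv$ under the distribution $Q_{\bx}(\by):=2^{\langle\bx,\bv_{\by}\rangle-F(\bx)}$. The inequality $D(Q\,\|\,Q_{\bx})\ge0$ reads
\[
H(Q)\le F(\bx)-\langle\bx,\mathbb{E}_Q\bv\rangle,\qquad\text{with equality for }Q=Q_{\bx}.
\]
Since $\bta_Q=\bta$ means $\mathbb{E}_Q\bv=\mathbf{0}$, we get $\gamma(\bta)\le\inf F$, and $\gamma(\bta)=F(\bx)$ whenever $\nabla F(\bx)=\mathbf{0}$. This proves the last assertion.

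For the reverse inequality we may assume that $\inf F>-\infty$. Let $\bx_\varepsilon$ minimize $F(\bx)+\frac\varepsilon2\|\bx\|_2^2$, where $\varepsilon>0$. Then $\nabla F(\bx_\varepsilon)=-\varepsilon\bx_\varepsilon$, so $H(Q_{\bx_\varepsilon})=F(\bx_\varepsilon)+\varepsilon\|\bx_\varepsilon\|_2^2\ge\inf F$. Also $\frac\varepsilon2\|\bx_\varepsilon\|_2^2\le F(\mathbf{0})-\inf F$, so $\varepsilon\bx_\varepsilon\to\mathbf{0}$ as $\varepsilon\to0$. Any limit point $Q$ of $Q_{\bx_\varepsilon}$ therefore has $\bta_Q=\bta$ and $H(Q)\ge\inf F$.
\end{proof}

\subsection{Growth Rate of the Spectrum}

For distributions $\bth,\bom$ on $\cL$ and $\delta\in[0,\lfloor q/2\rfloor]$, define
\begin{align*}
\phi(\bom\,|\,\bth)&:=d_v\big(h(\bom)-h(\bth_\cO)\big),
&\mathcal{A}(\bth)&:=h(\bth)-d_vh(\bth_\cO)+\tfrac{d_v}{d_c}\gamma(\bth_\cO),\\
\alpha(\bom)&:=\tfrac{d_v}{d_c}\gamma(\bom)-d_vh(\bom),
&\mathcal{W}(\delta)&:=\max\Big\{\mathcal{A}(\bth):\sum\nolimits_jj\,\theta(j)=\delta\Big\}.
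\end{align*}
The last maximum is attained, as the next proof shows.

\begin{theorem}\label{thm:main}
Let $\bth$ and $\bom$ be Lee types of vectors of lengths $n$ and $N$, respectively, and let $0\le\ell\le n\lfloor q/2\rfloor$. Each of the estimates
\begin{align*}
\log f^{(n)}(\bom\,|\,\bth)&=n\,\phi(\bom\,|\,\bth)+O(\log n),
&\log\overline{A}^{(n)}_{\bth}&=n\,\mathcal{A}(\bth)+O(\log n),\\
\log a^{(n)}(\bom)&=n\,\alpha(\bom)+O(\log n),
&\log\overline{W}^{(n)}_{\ell}&=n\,\mathcal{W}(\ell/n)+O(\log n)
\end{align*}
holds whenever the quantity under the logarithm on its left is nonzero. The implied constants depend only on $q$, $d_v$ and $d_c$. Furthermore, for every distribution $\bth$ on $\cL$,
\begin{equation}\label{eq:sup}
\mathcal{A}(\bth)=h(\bth)+\max_{\bom\in\cT_{\bth}}\big(\phi(\bom\,|\,\bth)+\alpha(\bom)\big).
\end{equation}
\end{theorem}
\begin{proof}
The estimates for $f^{(n)}$, $a^{(n)}$ and $\overline{A}^{(n)}_{\bth}$ follow by inserting \eqref{eq:class} and Lemma~\ref{lem:coeff} into Theorem~\ref{thm:exact}.

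Next, sum \eqref{eq:A} over the types of Lee weight $\ell$, and use \eqref{eq:expand}, \eqref{eq:multi} and \eqref{eq:class}. This gives
\[
\overline{W}^{(n)}_{\ell}=\sum_{(\bth,Q)}2^{\Psi(\bth,Q)+O(\log n)},\qquad
\Psi(\bth,Q):=nh(\bth)-Nh(\bth_\cO)+mH(Q).
\]
The sum runs over the pairs of distributions for which $(n\bth,mQ)$ is integral and
\[
\sum\nolimits_jj\,n\theta(j)=\ell,\qquad
\sum\nolimits_{\by}mQ(\by)\,d_c\bta_{\by}=d_v\,n\bth_\cO,
\]
where $\bta_{\by}$ is the orbit type. Together with the two normalizations, these are linear equations in $(n\bth,mQ)$ with a fixed integer matrix. By \eqref{eq:cont}, Corollary~\ref{cor:sum} applies. Maximizing $\Psi$ over this compact polytope, first in $Q$ and then in $\bth$, gives $n\mathcal{W}(\ell/n)$. The same maximization works with any real $\delta$ in place of $\ell/n$.

Finally, $Q$ has average orbit type $\bth_\cO$ exactly when its average Lee type lies in $\cT_{\bth}$. Hence $\gamma(\bth_\cO)=\max_{\bom\in\cT_{\bth}}\gamma(\bom)$. This is \eqref{eq:sup}, because $h(\bom)$ cancels in $\phi+\alpha$.
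\end{proof}

\begin{corollary}\label{cor:limit}
Let $\bth$ and $\delta$ be rational, and let $n$ run through the block lengths for which $n\bth$, respectively $n\delta$, is integral. Then
\[
\limsup_{n\to\infty}\frac1n\log\overline{A}^{(n)}_{\bth}=\mathcal{A}(\bth),
\qquad
\limsup_{n\to\infty}\frac1n\log\overline{W}^{(n)}_{\delta n}=\mathcal{W}(\delta).
\]
If the right-hand side is finite, then the enumerator is nonzero for infinitely many $n$, and the limit exists along these $n$. The same holds for $a^{(n)}(\bom)$ and $\alpha(\bom)$, with $\bom$ rational and $N\bom$ integral.
\end{corollary}
\begin{proof}
If the exponent is $-\infty$, the polytope of admissible $Q$, or of admissible $(\bth,Q)$, is empty, and the enumerator always vanishes. Otherwise this polytope is nonempty and defined over the rationals, so it has a rational vertex. The vertex contributes a positive term for all multiples $n$ of a suitable integer. Now apply Theorem~\ref{thm:main}.
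\end{proof}

The restriction to nonzero enumerators cannot be dropped. For $q=2$ and odd $d_v$, adding all check equations shows that no codeword has odd weight.

\begin{remark}[Comparison with \cite{BBLR}]\label{rem:compare}
With \eqref{eq:class} and \eqref{eq:g} inserted, the two formulas in \eqref{eq:fa} correspond to Theorems IV.4 and IV.9 of \cite{BBLR}. The estimate for $f^{(n)}$ gives its Corollary IV.7 and Lemma IV.8. The estimate for $a^{(n)}$, combined with Lemma~\ref{lem:dual}, gives its Corollaries IV.11 and IV.13. The variable of the zero class is set to $1$ there, which loses nothing since $g_\cL$ is homogeneous. Corollary~\ref{cor:limit} and \eqref{eq:sup} give its Corollary IV.14, with equality. We read the exponent of $\bt$ in Corollary IV.11 as $d_c\bom$, and the term $+H(\bom)$ in Corollary IV.13 as $-H(\bom)$, in agreement with Corollary IV.11.

Two normalizations differ. In the denominator of $a^{(n)}$ and in the prefactor of $\overline{A}^{(n)}_{\bth}$, the printed formulas count a Lee type class by the multinomial coefficient alone. This omits the choices of signs, $2^{N\widehat{\bom}}$ and $2^{n\widehat{\bth}}$, and Example~\ref{ex:five} shows that a correction is necessary. The one-element Lee classes, $\{0\}$ and (for even $q$) $\{q/2\}$, are orbits, so $\widehat{\bom}=\widehat{\bth}$ on $\cT_{\bth}$. The printed enumerator is therefore $2^{n(d_v-1)\widehat{\bth}}$ times the true one. Likewise, the printed bound on the growth rate of $\overline{A}^{(n)}_{\bth}$, evaluated with the printed $\alpha$, equals $\mathcal{A}(\bth)+(d_v-1)\widehat{\bth}\ge\mathcal{A}(\bth)$. Thus the upper bounds also follow in their printed normalization.
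\end{remark}

\section{Conclusions}\label{sec:conc}

We rederived the average Lee weight spectrum of regular LDPC code ensembles over $\Zq$ with uniform unit labels. The exact formulas follow from the uniformity of the edge word. Their asymptotics follow from the multinomial theorem and one rounding lemma, and duality enters only to rewrite the exponent. For a fixed modulus and fixed degrees, this determines every nonzero average enumerator up to a polynomial factor.

The degree of the polynomial supplied by Lemma~\ref{lem:round} is large, so the lower bounds are not meant for numerical use at short block lengths, where \eqref{eq:A} can be evaluated directly. The results concern ensemble averages. They do not assert that the spectrum of a typical code is close to the average.

\begin{thebibliography}{99}

\bibitem{Lee}
C.~Y. Lee, ``Some properties of nonbinary error-correcting codes,'' \emph{IRE Trans. Inf. Theory}, vol.~4, no.~2, pp.~77--82, 1958.

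\bibitem{Ulrich}
W.~Ulrich, ``Non-binary error correction codes,'' \emph{Bell Syst. Tech. J.}, vol.~36, no.~6, pp.~1341--1388, 1957.

\bibitem{SF}
D.~Sridhara and T.~E. Fuja, ``LDPC codes over rings for PSK modulation,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~9, pp.~3209--3220, 2005.

\bibitem{Gallager}
R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. Cambridge, MA: MIT Press, 1963.

\bibitem{BBLR}
J.~Bariffi, H.~Bartz, G.~Liva, and J.~Rosenthal, ``Error-correction performance of regular ring-linear LDPC codes over Lee channels,'' arXiv:2312.14674.

\bibitem{Hayman}
W.~K. Hayman, ``A generalisation of Stirling's formula,'' \emph{J. Reine Angew. Math.}, vol.~196, pp.~67--95, 1956.

\bibitem{BB}
A.~Bennatan and D.~Burshtein, ``On the application of LDPC codes to arbitrary discrete-memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~3, pp.~417--438, 2004.

\bibitem{CF}
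G.~Como and F.~Fagnani, ``Average spectra and minimum distances of low-density parity-check codes over abelian groups,'' \emph{SIAM J. Discrete Math.}, vol.~23, no.~1, pp.~19--53, 2008.

\bibitem{BM}
D.~Burshtein and G.~Miller, ``Asymptotic enumeration methods for analyzing LDPC codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~6, pp.~1115--1131, 2004.

\bibitem{Yang}
S.~Yang, T.~Honold, Y.~Chen, Z.~Zhang, and P.~Qiu, ``Weight distributions of regular low-density parity-check codes over finite fields,'' arXiv:1010.2030.

\bibitem{Vontobel}
P.~O. Vontobel, ``Counting in graph covers: A combinatorial characterization of the Bethe entropy function,'' arXiv:1012.0065.

\bibitem{Mori}
R.~Mori, ``Connection between annealed free energy and belief propagation on random factor graph ensembles,'' arXiv:1102.3132.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Hoboken, NJ: Wiley, 2006.

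\bibitem{CGST}
W.~Cook, A.~M.~H. Gerards, A.~Schrijver, and \'E.~Tardos, ``Sensitivity theorems in integer linear programming,'' \emph{Math. Program.}, vol.~34, pp.~251--264, 1986.

\bibitem{EW}
F.~Eisenbrand and R.~Weismantel, ``Proximity results and faster algorithms for integer programming using the Steinitz lemma,'' arXiv:1707.00481.

\bibitem{FT}
A.~Frank and \'E.~Tardos, ``An application of simultaneous Diophantine approximation in combinatorial optimization,'' \emph{Combinatorica}, vol.~7, no.~1, pp.~49--65, 1987.

\end{thebibliography}

\end{document}
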